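# Coding Across Flows in a Multicast Switch

Claude

*Autonomous unpublished manuscript*

*Abstract*— Sundararajan *et al.* showed that the rate region of a multicast crossbar switch with intra-flow coding is given by a stable set polytope. We remove the restriction to intra-flow codes. Each input may apply any zero-error block code to all of its flows, under a schedule that does not depend on the packet contents. Intra-flow coding needs a worst-case speedup of at least $e/(e-1)=1.5819\ldots$ We show that linear inter-flow codes go below this value: speedup $1.58$ suffices for every admissible traffic pattern, in a switch of any size. The gain changes in order of magnitude when the outputs are lightly loaded. If input loads are at most 1 and output loads are at most $\theta$, intra-flow coding needs a worst-case speedup of at least $1+\theta/2$. We prove that the optimum over all codes, linear or not, is $1+\Theta(\theta^{3/2})$. We also show that no family of codes has worst-case speedup below $1.31$ for admissible traffic, and that the stable set description remains exact for all codes when every active input is fully loaded. Our constructions are offline and use very long frames.

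## I. INTRODUCTION

An input-queued crossbar switch can serve any unicast traffic that overloads no port. Marsan *et al.* [1] showed that this fails for multicast traffic, even with fanout splitting. The usual measure of the shortfall is the *speedup* that the fabric needs in order to serve all such traffic.

Sundararajan *et al.* [2] allowed each input to send linear combinations of packets of a single flow. Their main theorem identifies the resulting rate region $\Gamma$ in terms of the stable set polytope of an "enhanced conflict graph". Kim *et al.* [3], [4] bounded the speedup by the imperfection ratio of this graph. For a $K\times N$ switch carrying only unicasts and broadcasts, they obtained the bound $\min\{(2K-1)/K,\,2N/(N+1)\}$. Reference [4] notes that coding across flows gives a strictly larger region, but does not study it.

This paper studies the region without any restriction on the code. An elementary count, given in Section III, shows that every scheme confined to $\Gamma$ has worst-case speedup at least $e/(e-1)$. If the output loads are at most $\theta$, the same count gives at least $1+\theta/2$. We show that neither limit holds once flows may be mixed. The main contributions are:

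1) We show that, once the encoders are fixed, scheduling separates into one linear program for each output.
2) We construct linear inter-flow codes that serve all admissible traffic with speedup $1.58<e/(e-1)$. We also prove a worst-case lower bound of $1.31$ for all codes.
3) For admissible traffic with output loads at most $\theta$, we prove that the worst-case speedup is $1+\Theta(\theta^{3/2})$. The lower bound applies to nonlinear codes of any length.
4) We extend the converse of [2] to all codes when the active inputs are fully loaded, and give an approximate version near full load.

All statements concern zero-error block codes with content-independent schedules (Definition 2). The worst case is taken over switches of all sizes.

Several of our tools come from other problems. For a fixed schedule, each input sees a combination network, for which generalized cut-set bounds were developed in [5]. Our converses must hold for all schedules at once. They use polymatroid theory [6], [7] and the elementary direction of Border's condition from auction theory [8]. Fractional use of recovery sets is the basis of the service rate region of a storage code [9]. In a switch, one alignment of the inputs' codewords must realize the fractional solutions of all outputs together. We obtain it by a product construction, in the spirit of graph covers [10]. Our component codes are a variant of the optimal-access array codes of Ye and Barg [11].

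Section II gives a small example. Section III defines the model, states the main theorem and proves the scheduling result. Section IV constructs the codes, and Section V proves the converses. Section VI lists what remains open.

## II. MIXING FLOWS – AN EXAMPLE

Consider a $2\times4$ switch. Input 1 has flows $a,b$, and input 2 has flows $c,d$. The outputs are named $ac,ad,bc,bd$, after the flows that they want. All four flows have the same rate.

With intra-flow coding, each input serves at most one flow in a slot. Some output wants neither of the chosen flows, so at most three outputs are served. The common rate is therefore at most $3/8$.

Table I delivers two packets of each flow in five slots, for a rate of $2/5$. For instance, output $ac$ receives $a_2,c_1,c_2$ directly. It also listens to the unwanted packet $b_1$, and uses it to extract $a_1$ in slot 5. The triple $(a_1,b_1,a_1\oplus b_1)$ is the smallest batch code of [12].

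| Slot | Input 1 sends | To | Input 2 sends | To |
|---|---|---|---|---|
| 1 | $a_1$ | $ad,bd$ | $c_2$ | $ac,bc$ |
| 2 | $b_1$ | $ac,bc$ | $d_2$ | $ad,bd$ |
| 3 | $b_2$ | $bc,bd$ | $c_1$ | $ac,ad$ |
| 4 | $a_2$ | $ac,ad$ | $d_1$ | $bc,bd$ |
| 5 | $a_1\oplus b_1$ | $ac,bd$ | $c_1\oplus d_1$ | $ad,bc$ |

TABLE I. A CODE WHOSE RATE LIES OUTSIDE $\Gamma$

This code depends on each output wanting exactly one of two flows at each input. Section IV shows how to profit from unwanted packets under arbitrary traffic.

## III. THE RATE REGION

We write $[n]=\{1,\ldots,n\}$ and $u^+=\max\{u,0\}$. For a vector $v$ and a set $T$, we write $v(T)=\sum_{t\in T}v(t)$. Packets are bit strings of a fixed length, and entropy is measured in packets.

*Definition 1 (**Flow and Load**):* A flow $f=(i,J)$ has an input $i\in[K]$, a nonempty destination set $J\subseteq[N]$, and a rate $r_f$. The load of a port is the total rate of the flows that use it. A rate vector is *admissible* if all loads are at most 1.

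*Definition 2 (**Block Code**):* In a frame of $n$ slots, each flow has a uniformly distributed message $W_f$, and the messages are independent. Input $i$ sends $n$ packets that are arbitrary functions of its own messages. A *schedule* gives the set $S_{ij}\subseteq[n]$ of slots in which output $j$ listens to input $i$. These sets do not depend on the messages, and for each $j$ they are disjoint. Every destination of $f$ must recover $W_f$ without error. The rate region $\mathcal C$ is the closure of the set of $\mathbf r$ for which some code has $H(W_f)\ge nr_f$ for all $f$.

Packets from other inputs are independent of the messages of input $i$. Hence output $j$ must recover its flows from input $i$ using the slots $S_{ij}$ alone.

The theorem of [2] can be stated as follows. A stable set chooses at most one flow at each input, and assigns each output to at most one chosen flow that it wants. Then $\mathbf r\in\Gamma$ if and only if some random stable set assigns each destination of each flow $f$ to $f$ with probability at least $r_f$. Its achievability proof shows that $\Gamma\subseteq\mathcal C$.

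*Definition 3 (**Worst-Case Speedup**):* For $0<\theta\le1$, let $s(\theta)$ be the infimum of the numbers $s$ such that $\mathbf r/s\in\mathcal C$ for every switch and every $\mathbf r$ with input loads at most 1 and output loads at most $\theta$. Define $s_\Gamma(\theta)$ in the same way, with $\Gamma$ in place of $\mathcal C$.

Thus $s(1)$ is the speedup needed for 100% throughput.

*Definition 4 (**Product Pattern**):* In the pattern $\mathcal T(K,m)$, each of $K$ inputs has $m$ flows of rate $1/m$. The outputs are the vectors $x\in[m]^K$. Output $x$ wants flow $x_i$ of input $i$, for every $i$.

The input loads are 1 and the output loads are $\theta=K/m$. Section II concerns $\mathcal T(2,2)$. A stable set serves at most a fraction $1-(1-1/m)^K$ of the outputs. Letting $K$ grow, and using monotonicity for irrational $\theta$, we get
$$s_\Gamma(\theta)\ \ge\ \frac{\theta}{1-e^{-\theta}}\ \ge\ 1+\frac\theta2. \tag{1}$$
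This is the familiar count behind the factor $1-1/e$ in contention resolution [13]. It serves as our benchmark.

### A. The speedup with unrestricted coding

*Theorem 1:* In the model of Definition 2, the following hold.

(a) $1.31\le s(1)\le1.58$.

(b) For $0<\theta\le1$, we have $s(\theta)\ge1+\theta^{3/2}/300$. For $0<\theta\le1/3$,
$$s(\theta)\le\frac1{(1-\sqrt2\,\theta^{3/2}-2\theta^2)(1-\theta^2/2)}=1+\sqrt2\,\theta^{3/2}+O(\theta^2).$$

(c) Suppose that $\mathbf r\in\mathcal C$ and that every input of nonzero load has load at least $1-\rho$, where $\rho\ge0$. Then the vector with entries $(r_f-2\sqrt\rho)^+$ lies in $\Gamma$. In particular, if every input has load 0 or 1, then $\mathbf r\in\mathcal C$ if and only if $\mathbf r\in\Gamma$.

The upper bounds in (a) and (b) use linear codes.

The upper bounds are Propositions 4.1 and 4.2. The lower bounds and part (c) are proved in Section V.

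### B. Fractional schedules

*Definition 5 (**Fractional Schedule**):* A fractional schedule gives, for each $i$ and $j$, the distribution of a random set $S_{ij}\subseteq[n]$, such that
$$\sum_i\Pr[t\in S_{ij}]\le1\qquad\text{for all } j,t. \tag{2}$$

We do not require that the sets of an output can be coupled to be disjoint. The next theorem shows that (2) is nevertheless enough.

*Theorem 2:* Consider a fractional schedule with rational probabilities. For some $Q$, there is an ordinary schedule on $Qn$ slots, in which each input sends $Q$ interleaved words of length $n$, with the following property. For all $i,j,S$, the number of words of input $i$ from which output $j$ receives exactly the positions $S$ is $Q\Pr[S_{ij}=S]$.

Consequently, $\mathcal C$ is unchanged if Definition 2 allows fractional schedules under which decoding succeeds with probability 1.

*Proof:* Let $\delta_{ij}(t)=\Pr[t\in S_{ij}]$ and $\delta_{0j}(t)=1-\sum_{i\ge1}\delta_{ij}(t)$. Choose $Q$ so that all the counts below are integers.

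Label the words of input $i$ by tuples $(S_1,\ldots,S_N)$, using each tuple $Q\prod_j\Pr[S_{ij}=S_j]$ times. Position $t$ of such a word must go to the outputs $\{j:t\in S_j\}$. The number of words for which this set equals $J$ is
$$Q\prod_{j\in J}\delta_{ij}(t)\prod_{j\notin J}\bigl(1-\delta_{ij}(t)\bigr). \tag{3}$$

Reserve $Q$ slots for position $t$. A switch configuration is a map $\chi:[N]\to\{0,1,\ldots,K\}$, where 0 means idle. Use $\chi$ in $Q\prod_j\delta_{\chi(j)j}(t)$ of these slots. For each $i$ and $J$, the number of slots with $\chi^{-1}(i)=J$ is again (3). So each input can match the $t$-th packets of its words to these slots, with every packet reaching exactly its intended outputs.

For the last statement, fix the encoders. The distributions on decoding sets that satisfy (2) form a rational polytope. If it is nonempty, it contains a rational point. Apply the construction to $Q$ independent codewords. ∎

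*Corollary 1:* Suppose that, over every sufficiently large finite field, each input has a systematic linear code of length $n$, with some data symbols assigned to each of its flows. Suppose that under a fractional schedule, each destination of each flow $f$ recovers on average at least $nr_f$ data symbols of $f$. Assume that $n$, the assignment and the schedule do not depend on the field. Then $\mathbf r\in\mathcal C$, and linear codes suffice.

*Proof:* Make the probabilities rational by moving an arbitrarily small mass to the empty set, and apply Theorem 2. Across the $Q$ words, each destination recovers $Q$ times its average number of symbols. As in [2], fill the data positions of each flow with an MDS codeword. Any set of positions of size equal to the dimension then determines the message. Take a large field of characteristic 2, with each symbol occupying a whole number of slots. ∎

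## IV. CODES THAT REDUCE THE SPEEDUP

Our schemes use two kinds of parity. Suppose that two inputs send wanted packets in the same slot. The output misses one of them and repairs it with the first kind of parity. This repair reads many other slots, and so displaces some wanted packets that had no competitor. The second kind of parity recovers the displaced packets, using slots in which the output wants nothing.

### A. Repair with evenly spread reads

An *array code* stores the same number of field symbols at each of its *nodes*. The following construction uses the block Vandermonde checks and shift matrices of [11]. We include a proof because we need every symbol of a helper node to be read with the same probability.

*Lemma 1:* Let $V$ be a finite set of nodes, of which $\kappa\ge1$ are designated as parity nodes. Over every sufficiently large finite field, there is a systematic linear array code with the following property. Let $T\ne\emptyset$ and $U$ be disjoint, with $|T|+|U|\le\kappa$. Then the nodes of $T$ can be recovered by a randomized rule that reads nothing in $T\cup U$, and reads every other symbol with probability $|T|/(\kappa-|U|)$. The node size and the sets read do not depend on the field.

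*Proof:* We first note a fact. Let $B_1,\ldots,B_e$ be commuting invertible matrices, and let $k_1,\ldots,k_e$ be distinct nonnegative integers. Then
$$\det\bigl[(\xi_vB_v)^{k_l}\bigr]_{l,v} \tag{4}$$
is a nonzero polynomial in $\xi_1,\ldots,\xi_e$. To see this, triangularize the $B_v$ simultaneously over the algebraic closure. The determinant factors into scalar determinants $\det[(\xi_v\beta_v)^{k_l}]$ with all $\beta_v\ne0$. Each of these is a sum of distinct monomials with nonzero coefficients.

Index the symbols of a node by the group $\prod_{(T,U)}\mathbb Z_{\kappa-|U|}$, which has one factor for each pair in the statement. Let $\sigma_{T,U}$ be the cyclic shift in the coordinate $(T,U)$. Put
$$A_v=\xi_v\prod_{(T,U):\,v\in T}\sigma_{T,U}.$$
The code consists of the vectors $(c_v)_{v\in V}$ with
$$\sum_vA_v^kc_v=0,\qquad 0\le k<\kappa. \tag{5}$$
Only finitely many determinants of the form (4) are used below, and their degrees do not depend on the field. In a large field we can choose nonzero $\xi_v$ so that none vanishes. In particular, all differences $A_v-A_u$ with $u\ne v$ are invertible, and (5) determines the parity nodes from arbitrary contents of the other nodes.

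Fix $(T,U)$ and let $d=\kappa-|U|$. Put $c'_v=\prod_{u\in U}(A_v-A_u)c_v$. Since all the matrices commute, (5) implies
$$\sum_{v\notin U}A_v^kc'_v=0,\qquad0\le k<d. \tag{6}$$
For $z\in\mathbb Z_d$, let $c[z]$ be the slice of $c$ on which the coordinate $(T,U)$ equals $z$. Choose a uniformly random set $E\subseteq\mathbb Z_d$ of size $|T|$. Read the slices in $E$ from every node outside $T\cup U$.

For $v\notin T$, the matrix $A_v$ preserves slices. For $v\in T$, write $A_v=\xi_v\sigma_{T,U}B_v$, where $B_v$ acts on the other coordinates. By (6), we know
$$\sum_{v\in T}(\xi_vB_v)^k\,c'_v[\epsilon+k]\qquad\text{for }\epsilon\in E,\ 0\le k<d.$$
For each $z$, exactly $|T|$ distinct exponents $k$ satisfy $z-k\in E$. By (4), the corresponding equations determine $c'_v[z]$ for all $v\in T$. This gives $c'_v$, and hence $c_v$. ∎

*Corollary 2:* For this code, let $D$ and $U$ be disjoint sets of nodes with $|U|<\kappa$. Give each $v\in D$ a *skip probability* $\varphi_v\in[0,1]$, and suppose that
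$$\lambda=\frac{\sum_{v\in D}\varphi_v}{\kappa-|U|}\le1.$$
Then some randomized rule recovers all of $D$ and never reads $U$. It reads each symbol of $v\in D$ with probability $1-\varphi_v$, and every remaining symbol with probability $\lambda$.

*Proof:* The polytope $\{\varphi\in[0,1]^D:\varphi(D)\le\kappa-|U|\}$ has 0–1 vertices. So there is a random $T\subseteq D$ with marginals $\varphi_v$ and $|T|\le\kappa-|U|$. Read $D\setminus T$ in full, and repair $T$ by Lemma 1. ∎

We call $\lambda$ the *helper load*.

*Layout:* In both constructions we may assume that the rates are rational. The slots are grouped into *cells* of equal size, indexed by $y\in[L]^K$ for a suitably divisible $L$. Each input sends one node in each cell. By placing copies of a code side by side, we give all the array codes the same node size.

The value $y_i$ determines what input $i$ sends in cell $y$: data of one of its flows, parity, or zeros. Different data cells carry different data symbols. A *line* of input $i$ is a set of $L$ cells that differ only in $y_i$. For a fixed output, $\Lambda(y)$ denotes the set of inputs that send wanted data in cell $y$. When $y$ is uniform, the events $i\in\Lambda(y)$ are independent.

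### B. Lightly loaded outputs

*Proposition 4.1:* Suppose that input loads are at most 1 and output loads are at most $\theta$. Let $\rho$ be rational, with $\theta^{3/2}/\sqrt2+\theta^2\le\rho<1/2$. Then $(1-2\rho)(1-\theta^2/2)\,\mathbf r\in\mathcal C$.

*Proof:* At input $i$, assign a fraction $(1-2\rho)r_f$ of the values of $y_i$ to each flow $f$. Assign a fraction $\rho$ to *global parity*, a fraction $\rho$ to *line parity*, and the rest to zeros. First apply one code from Lemma 1 to all cells other than the line parity cells. Its parity nodes are the $\rho L^K$ global parity cells. Then apply a code from Lemma 1 to each line, with the $\rho L$ line parity cells as parity nodes.

Put $\ell=\theta^2/(2\rho-\theta^2)$. The assumption gives $2\rho(\rho-\theta^2)\ge\theta^3$, which is equivalent to
$$\ell+\ell\theta/\rho\le1. \tag{7}$$

Fix an output, and let $q_i=\Pr[i\in\Lambda]$. Then $\sum_iq_i\le\theta$. Apply Corollary 2 to the global code of input $i$, with
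$$U=\{y:|\Lambda\setminus\{i\}|\ge2\},\qquad D=\{y:i\in\Lambda,\ |\Lambda|\le2\},$$
both taken within the nodes of that code. Use skip probability $1/2$ when $|\Lambda|=2$, and 0 when $|\Lambda|=1$. We have $|U|\le\theta^2L^K/2$, and the skip probabilities sum to at most $q_i\theta L^K/2$. The helper load is therefore at most $q_i\theta/(2\rho-\theta^2)$. These loads sum over $i$ to at most $\ell$.

This rule needs the full contents of the cells with $\Lambda=\{i\}$. We obtain them through the line codes. On each line of $i$ on which no other input sends wanted data, apply Corollary 2 to the wanted cells, with skip probability $\ell$ and $U=\emptyset$. The helper load is $\ell q_i/\rho$, and all the helper cells have $\Lambda=\emptyset$.

Table II bounds the left side of (2). By (7), the rules form a fractional schedule.

| Size of $\Lambda$ | Reads from inputs in $\Lambda$ | Reads from other inputs |
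|---|---|---|
| 0 | 0 | at most $\ell+\ell\theta/\rho$ |
| 1 | $1-\ell$ | at most $\ell$ |
| 2 | $1/2+1/2$ | 0 |
| 3 or more | 0 | 0 |

TABLE II. TOTAL LISTENING PROBABILITY IN A SLOT

A wanted cell of input $i$ is recovered unless at least two other inputs are in $\Lambda$. For each flow, this excludes at most a fraction $\theta^2/2$ of its cells. Corollary 1 completes the proof. ∎

Letting $\rho$ decrease to $\theta^{3/2}/\sqrt2+\theta^2$ gives the upper bound in Theorem 1(b).

### C. All admissible traffic

At full load, parity at every input is too expensive. We give each kind of parity to only a fraction of the inputs at a time.

*Proposition 4.2:* If $\mathbf r$ is admissible, then $\mathbf r/1.58\in\mathcal C$.

*Proof:* By adding dummy inputs with unicast flows, we may assume that every output has load exactly 1.

**The code:** Give each input a role, independently of the others. It is a *mover* with probability $1/19$, a *repairer* with probability $49/240$, and *plain* otherwise. We time-share among all role assignments in proportion to their probabilities.

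The fraction of values of $y_i$ used for parity is $1/20$ for a mover, $1/49$ for a repairer, and 0 for a plain input. Each flow $f$ gets a fraction $r_f$ of the remaining values. A mover applies Lemma 1 to each of its lines. A repairer $i$ applies it to each *block*, meaning a set of cells in which $y_i$ and the movers' coordinates vary while all other coordinates are fixed.

Fix an output. Let $p_i$ be its demand from input $i$, so that $\sum_ip_i=1$. Given the roles, $q_i=\Pr[i\in\Lambda]$ equals $\frac{19}{20}p_i$, $\frac{48}{49}p_i$ or $p_i$, respectively. Its average over the roles is $hp_i$, where
$$h=1-\tfrac1{380}-\tfrac1{240}>0.9932.$$
Define
$$a=\sum_{\text{movers}}q_i,\qquad b=\sum_{\text{repairers}}q_i,\qquad Z=\prod_i(1-q_i),\qquad R=\bigl(\min\{ab,\ 0.016-0.12a\}\bigr)^+.$$
A *pair cell* is one in which $\Lambda$ consists of exactly one mover and one repairer. Every other cell with $\Lambda\neq\emptyset$ is *ordinary*.

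**The reading rule:** Fix the roles. If $R=0$, read the repairer in each pair cell and use no parity. Suppose now that $R>0$, so that $a<2/15$. On this range,
$$\left(\tfrac1{49}-\tfrac{a^2}2\right)(1+a)-(0.016-0.12a)(1+20a)\ \ge\ 0.004408-0.1796a+1.833a^2\ >\ 0. \tag{8}$$
The first inequality uses $a^3/2\le a^2/15$. The second holds because the discriminant is negative.

Let $z_0,z_1,z_2$ be the probabilities that $\Lambda$ contains no mover, exactly one mover, and at least two movers. Then
$$z_0\le\frac1{1+a},\qquad z_1\ge az_0,\qquad z_2\le\frac{a^2}2<\frac1{49}.$$
Put $\varphi=z_0R/(z_1b)$. We have $\varphi\le R/(ab)\le1$.

Consider each block of a repairer $i$ in which no fixed coordinate carries wanted data. Apply Corollary 2, with $U$ the cells having at least two movers in $\Lambda$, and $D$ the other cells having $i\in\Lambda$. Use skip probability $\varphi$ in pair cells and 0 elsewhere. The helper load is $\varphi q_iz_1/(\frac1{49}-z_2)$. By (8), its sum over the repairers is
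$$\ell=\frac{z_0R}{\frac1{49}-z_2}\le\frac1{1+20a}. \tag{9}$$
In a pair cell, read the mover with the remaining probability $\varphi$.

On each line of a mover $i$ on which no other input sends wanted data, recover the wanted cells with skip probability $\ell$ and $U=\emptyset$. The helper load is $20\ell q_i$.

We check (2). If $\Lambda=\emptyset$, the total is at most $\ell(1+20a)\le1$. If $\Lambda$ is a single mover, it is at most $(1-\ell)+\ell$. In a pair cell it is $(1-\varphi)+\varphi$. If $\Lambda$ is a single repairer, only that input is read. No other cell has been read so far, so those cells may be divided freely among the members of $\Lambda$.

Thus each ordinary cell delivers one unit of wanted data, and we may choose how to split it among $\Lambda$. Each pair cell delivers $1+\varphi$ units. The fraction of pair cells is at least $z_1bZ/z_0$. The total service per slot, given the roles, is therefore at least $1-Z+ZR$. This also holds when $R=0$.

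**The total service:** Let $\sigma^2=\sum_ip_i^2$, $\alpha=a-\frac1{20}$ and $\beta=b-\frac15$. Both $\alpha$ and $\beta$ have mean zero, and
$$\mathbb E\alpha^2=0.045\sigma^2,\qquad\mathbb E\beta^2\le0.156\sigma^2,\qquad\mathbb E\alpha\beta=-0.01\sigma^2.$$
We have $ab=0.01+0.2\alpha+0.05\beta+\alpha\beta$ and $0.016-0.12a=0.01-0.12\alpha$. Hence
$$R\ge0.01+0.04\alpha+0.025\beta-\tfrac12|0.32\alpha+0.05\beta|-|\alpha\beta|.$$
By the Cauchy–Schwarz inequality,
$$\mathbb ER\ \ge\ R_*:=0.01-0.0342\sigma-0.084\sigma^2.$$

Let $\bar Z=\mathbb EZ=\prod_i(1-hp_i)$ and $Z_0=\prod_i(1-p_i)$. Then $Z\ge Z_0$ and $0\le\bar Z-Z_0\le1-h<0.0068$. Since $R\ge0$ and $R_*\le0.01$,
$$\mathbb E[ZR]\ge Z_0R_*\ge\bar ZR_*-0.000068.$$
Also $\bar Z\le\exp(-h-h^2\sigma^2/2)$. The average total service $V$ therefore satisfies
$$\begin{aligned}1-V&\le\bar Z(1-R_*)+0.000068\\&\le\exp(-1.0032+0.0342\sigma-0.409\sigma^2)+0.000068\\&\le e^{-1.00248}+0.000068<0.36704.\end{aligned}$$
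So $V>c$, where $c=1/1.58=0.63291\ldots$

**Sharing the service:** It remains to split the ordinary cells so that input $i$ gets at least $cp_i$. Probabilities now refer to both the roles and the cell. The events $i\in\Lambda$ are independent, with probabilities $hp_i$.

Let $\gamma_i$ be the service that input $i$ gets in pair cells. Then
$$\gamma_i\le\Pr[\text{pair cell with }i\in\Lambda]\le2\cdot\tfrac1{20}\cdot\tfrac15\,p_i=0.02p_i.$$
By the supply–demand form of Hall's theorem, a suitable split exists if, for every set $I$ of inputs,
$$\Phi(I):=\gamma(I)+\Pr[\text{ordinary cell with }\Lambda\cap I\ne\emptyset]\ \ge\ c\,p(I).$$
Note that $e^{-0.6h}<0.552$. If $p(I)\le0.6$, concavity gives
$$\Phi(I)\ge1-e^{-hp(I)}-0.02p(I)\ge0.72\,p(I).$$
If $p(I)>0.6$, then
$$\Phi(I)\ge V-\sum_{i\notin I}\bigl(\gamma_i+\Pr[i\in\Lambda,\ \Lambda\cap I=\emptyset]\bigr)\ge c-0.572\,(1-p(I))\ge c\,p(I).$$

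We may take the split to depend only on the roles and on $\Lambda$. The service of an input is then divided among its wanted flows in proportion to their rates. Each such flow $f$ gets at least $cr_f$, and Corollary 1 applies. ∎

## V. CONVERSES FOR ARBITRARY CODES

In an intra-flow code, each packet belongs to one flow. For an arbitrary code, we construct a fractional substitute for this ownership. We then show that an output cannot miss too many of the slots owned by the flows that it wants.

For a fixed input, let $X_U$ denote its packets in the slots $U$, and let $U^c=[n]\setminus U$. The *redundancy*
$$\nu(U)=|U|-H(X_U)$$
is nonnegative and nondecreasing. The packets of an input and its messages determine each other. So if the total rate of the input is at least $1-\rho$, then $\nu([n])\le\rho n$. We say that $S$ *decodes* $f$ if $X_S$ determines $W_f$.

A *rank function* is a nondecreasing submodular function $g$ on subsets of $[n]$ with $g(\emptyset)=0$. Its polymatroid is $\mathcal P(g)=\{v\ge0:v(T)\le g(T)\text{ for all }T\}$. We use four standard facts. The first three can be found in [6, Ch. 44], and the last is due to Fujishige [7].

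- **(P1)** $\mathcal P(g_1+\cdots+g_m)=\mathcal P(g_1)+\cdots+\mathcal P(g_m)$.
- **(P2)** $\max\{v([n]):v\in\mathcal P(g),\ v\le\mathbf 1\}=\min_T\bigl(g(T)+|T^c|\bigr)$.
- **(P3)** If $\beta\in\mathcal P(g)$, then $\{v\ge0:\beta+v\in\mathcal P(g)\}$ is the polymatroid of the rank function $T\mapsto\min_{T'\supseteq T}(g(T')-\beta(T'))$.
- **(P4)** Some $\beta\in\mathcal P(g)$ satisfies $\beta(B)=g(B)$ for every set of the form $B=\{t:\beta(t)\le\tau\}$.

*Lemma 2:* Consider independent events, each of probability at most $1/m$, whose probabilities sum to $\mu\le1$. If $M$ of them occur, then $\mathbb E(M-1)^+\ge((\mu-1/m)^+)^2/e$.

*Proof:* Let the probabilities be $q_1,q_2,\ldots$, and let $u=(\mu-1/m)^+$. Counting the events that occur after an earlier one has occurred gives
$$\mathbb E(M-1)^+\ge\sum_kq_k\bigl(1-e^{-(q_1+\cdots+q_{k-1})}\bigr)\ge\int_0^u(1-e^{-v})\,dv.$$
The last integral equals $u^2\int_0^1(1-v)e^{-uv}dv$, which is at least $u^2/e$ for $u\le1$. ∎

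### A. Fully loaded inputs

*Lemma 3:* For each input of a block code, there are a vector $\beta\in[0,1]^n$ and a vector $\pi_f\ge0$ for each of its flows, such that
$$\beta([n])=\nu([n]),\qquad\sum_f\pi_f=\mathbf 1-\beta,\qquad\pi_f([n])=H(W_f).$$
Moreover, if $S$ decodes $f$ and $B_\tau=\{t:\beta(t)\le\tau\}$, then
$$\pi_f(B_\tau\setminus S)\le\beta(B_\tau\cap S)\qquad\text{for all }\tau>0. \tag{10}$$

*Proof:* Define the rank functions
$$g(T)=|T|-H(X_T\mid X_{T^c}),\qquad g_f(T)=|T|-H(X_T\mid X_{T^c},W_f).$$
They satisfy $g_f(T)=g(T)+H(W_f\mid X_{T^c})$. Choose $\beta$ for $g$ by (P4). Then $\beta\le\mathbf 1$ and $\beta([n])=g([n])=\nu([n])$.

Take any sets $T_f\supseteq T$, and let $T^*=\bigcap_fT_f$. The function $g-\beta$ is nonnegative and submodular, so $(g-\beta)(T^*)\le\sum_f(g-\beta)(T_f)$. Also,
$$\sum_fH(W_f\mid X_{T_f^c})\ge\sum_fH(W_f\mid X_{(T^*)^c})\ge H(X_{T^*}\mid X_{(T^*)^c}).$$
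Adding these inequalities gives
$$\sum_f(g_f-\beta)(T_f)\ge|T^*|-\beta(T^*)\ge|T|-\beta(T).$$
By (P3) and (P1), we can write $\mathbf 1-\beta=\sum_f\pi_f$, with $\pi_f\ge0$ and $\beta+\pi_f\in\mathcal P(g_f)$. In particular, $\pi_f([n])\le H(W_f)$. Both sides have the same sum over $f$, so equality holds.

If $S$ decodes $f$, then $g_f=g$ on subsets of $S^c$. Therefore
$$(\beta+\pi_f)(B_\tau\setminus S)\le g(B_\tau\setminus S)\le g(B_\tau)=\beta(B_\tau),$$
which is (10). ∎

*Proof of Theorem 1(c):* Discard the inputs of load zero. Consider a code in which every input has total rate at least $1-\rho$, with $\rho>0$. Take $\tau=\sqrt\rho$. At most $\sqrt\rho\,n$ slots lie outside $B_\tau$. So (10) gives $\pi_f(S)\ge H(W_f)-2\sqrt\rho\,n$ whenever $S$ decodes $f$.

Choose a uniform slot $t$, and let each input choose its flow $f$ with probability $\pi_f(t)$. Assign an output to a chosen flow if it wants that flow and listens to its input in slot $t$. The result is a stable set. Each destination of $f$ is assigned to $f$ with probability at least $H(W_f)/n-2\sqrt\rho$. Since $\Gamma$ is closed, the statement follows by taking limits, including the case $\rho=0$. ∎

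### B. A lower bound for admissible traffic

*Proposition 5.1:* $s(1)\ge\left(1-\frac8{9(e+1)}\right)^{-1}>1.31$.

*Proof:* Consider a code for $\mathcal T(K,K)$ in which every flow has rate at least $h/K$. Let $\beta_i$ and $\pi_{i,a}$, for $a\in[K]$, be given by Lemma 3. Write $S_i(x)$ for the slots in which output $x$ listens to input $i$. Integrate (10) with respect to $1/\tau$ over $(0,\infty)$, and sum over $i$. With the convention $0/0=0$, this gives
$$\sum_i\sum_{t\notin S_i(x)}\frac{\pi_{i,x_i}(t)}{\beta_i(t)}\le\sum_i|S_i(x)|\le n. \tag{11}$$

Choose $x$ uniformly. If $\beta_i(t)<1$, let input $i$ *claim* slot $t$ with probability $\pi_{i,x_i}(t)/(1-\beta_i(t))$, using independent coins. The claims on a slot are then independent, and each has probability $1/K$.

Put $o_i(t)=(1-\beta_i(t))/\beta_i(t)\in[0,\infty]$. By (11), the expected sum of $o_i(t)$ over all claims with $t\notin S_i(x)$ is at most $n$. Let $G_t(u)$ be the fraction of inputs with $o_i(t)>u$, and let $G(u)$ be the average over $t$ of $(G_t(u)-1/K)^+$. The output listens to at most one claimant of a slot. Applying Lemma 2 at each level $u$, and then Jensen's inequality, we obtain
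$$\int_0^\infty G(u)^2\,du\le e.$$

The average of $1-\beta_i(t)$ over $i$ and $t$ is at least $h$. Since $1-\beta_i(t)=\int_0^{o_i(t)}(1+u)^{-2}du$,
$$h-\frac1K\le\int_0^\infty\frac{G(u)}{(1+u)^2}\,du.$$
Let $v=1+u$ and $v_0=3(e+1)/4$. For $G\in[0,1]$, the quantity $G/v^2-G^2/(2v_0^2)$ is at most $1/v^2-1/(2v_0^2)$ when $v\le v_0$. It is at most $v_0^2/(2v^4)$ when $v>v_0$. Integrating,
$$h-\frac1K\le1-\frac4{3v_0}+\frac{e+1}{2v_0^2}=1-\frac8{9(e+1)}.$$
Now let $K\to\infty$. ∎

### C. The exponent 3/2 is optimal

The proof applies a redundancy bound twice. First it limits the number of owned slots that an output can miss. Then it limits what the output can repair by reading slots owned by other inputs. The two applications correspond to the two kinds of parity in Section IV.

*Lemma 4:* Suppose that $\nu([n])\le\rho n$. For every $F_0\subseteq[n]$ and $\eta>0$, there is a set $F\supseteq F_0$ with $|F\setminus F_0|\le\rho n/\eta$ such that
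$$\nu(U)-\nu(F)\le\eta\,|U\setminus F|\qquad\text{for all }U\supseteq F. \tag{12}$$

*Proof:* Let $F$ maximize $\nu(F)-\eta|F|$ among the supersets of $F_0$. Compare $F$ with $F_0$ and with $U$. ∎

We fix one such set for each $F_0$ and $\eta$, and call it the *$\eta$-closure* of $F_0$.

*Proposition 5.2:* For $0<\theta\le1$, we have $s(\theta)\ge1+\theta^{3/2}/300$.

*Proof:* By monotonicity, we may assume that $\theta$ is rational. Set
$$\rho=\frac{\theta^{3/2}}{300},\qquad\eta_1=10\rho,\qquad\eta_2=\frac{\sqrt\theta}{25},\qquad k=\lceil\theta^{-1/2}\rceil\le2\theta^{-1/2}.$$
Suppose that a code for $\mathcal T(K,m)$, with $K/m=\theta$, gives every flow a rate of at least $(1-\rho)/m$. We derive a contradiction for large $K$. Terms $o(1)$ tend to zero as $K\to\infty$, uniformly over all codes and frame lengths.

Let $x$ be a uniform output, and let $S_i=S_i(x)$. Then $\sum_i|S_i|\le n$. Let $W_{i,a}$ be the message of flow $a$ at input $i$. Packets, redundancies and closures below refer to the input under discussion.

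**Step 1: small sets that nearly decode.** Let $Z_i$ be the $\eta_1$-closure of $\{t:\Pr[t\in S_i]>K^{-1/2}\}$. A slot meets the latter condition for at most $\sqrt K$ inputs. Hence
$$\frac1m\sum_i|Z_i|\le\left(\tfrac1{10}+o(1)\right)\theta n. \tag{13}$$
For each $(i,a)$, draw $k+1$ independent samples from the distribution of $S_i$ given $x_i=a$. These samples are independent of $x$. Let the *core* $C_{i,a}$ be their intersection, with $Z_i$ removed. Write $C_i=C_{i,x_i}$. Clearly $\mathbb E\sum_i|C_i|\le n$.

We first show that little information is lost. Drop the indices, and suppose that $S$ decodes $W$. For any set $U$,
$$\begin{aligned}&H(W\mid X_{(U\cap S)\cup Z})-H(W\mid X_{U\cup Z})\\&\quad\le I(X_S;X_U\mid X_{(U\cap S)\cup Z})\\&\quad=\nu(U\cup S\cup Z)+\nu((U\cap S)\cup Z)-\nu(U\cup Z)-\nu(S\cup Z)\\&\quad\le\nu(U\cup S\cup Z)-\nu(Z)\ \le\ \eta_1(|U|+|S|).\end{aligned}$$
Apply this at each of the $k$ intersections, starting from the first sample, which decodes. We get
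$$\frac1m\,\mathbb E\sum_{i,a}H(W_{i,a}\mid X_{C_{i,a}\cup Z_i})\le2k\eta_1n\le\tfrac2{15}\theta n. \tag{14}$$

Next we show that the cores are small. Fix a slot $t$, and consider only the inputs with $t\notin Z_i$. The random variables $\delta_i=\Pr[t\in S_i\mid x_i]$ are independent. For $0<\lambda\le1$, let $q_i=\Pr[\delta_i\ge\lambda]$, $Q(\lambda)=\sum_iq_i$ and $q=\max_iq_i$. Markov's inequality gives $q\le K^{-1/2}/\lambda$. Since the sets $S_i$ are disjoint,
$$\lambda Q\le\sum_i\Pr[t\in S_i,\ \delta_i\ge\lambda]\le1-\prod_i(1-q_i).$$
This is Border's condition [8]. If $q<1$, use $1-q_i\ge e^{-q_i/(1-q)}$ and $1-e^{-u}\le2u/(2+u)$. The right side is then at most $2Q/(2-2q+Q)$. Therefore
$$Q(\lambda)\le\frac2\lambda-2+2q\le\frac{2(1+K^{-1/2})}\lambda-2.$$
If $q=1$, the same bound follows from $\lambda Q\le1$. Hence
$$\sum_i\Pr[t\in C_i]=\sum_i\mathbb E\,\delta_i^{k+1}=\int_0^1(k+1)\lambda^kQ(\lambda)\,d\lambda\le\frac2k+o(1).$$
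Summing over the slots gives
$$\mathbb E\sum_i|C_i|\le(2\sqrt\theta+o(1))\,n. \tag{15}$$

**Step 2: ownership within the cores.** Fix the cores and an input, and drop the index $i$. Define the rank functions
$$g_a(T)=|T\cap C_a|-H(X_{T\cap C_a}\mid X_{(C_a\setminus T)\cup Z},W_a).$$
They satisfy
$$g_a(T)\ge I(W_a;X_{T\cap C_a}\mid X_{(C_a\setminus T)\cup Z})\ge I(W_a;X_{C_a\cup Z})-I(W_a;X_{T^c\cup Z}).$$
The messages are independent, so $\sum_aI(W_a;X_{T^c\cup Z})\le|T^c|+|Z|$. By (P1) and (P2), there are vectors $\pi_a\in\mathcal P(g_a)$ with
$$\sum_a\pi_a\le\mathbf 1,\qquad\sum_a\pi_a([n])\ge\sum_aI(W_a;X_{C_a\cup Z})-|Z|. \tag{16}$$
Each $\pi_a$ is supported on $C_a$.

Suppose that $S$ decodes $W_a$ and that $F\supseteq Z$ satisfies (12). Let $T=C_a\setminus(S\cup F)$. The packets $X_{S\cup F}$ determine $W_a$ and $X_{(C_a\setminus T)\cup Z}$. Therefore
$$\pi_a(T)\le g_a(T)\le|T|-H(X_T\mid X_{S\cup F})=\nu(S\cup C_a\cup F)-\nu(S\cup F).$$
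Since $\nu(S\cup F)\ge\nu(F)$, we conclude that
$$\pi_a\bigl((S\cup F)^c\bigr)\le\eta\,|(S\cup C_a)\setminus F|. \tag{17}$$

**Step 3: many claims are contested.** Let input $i$ claim each slot $t$ with probability $\pi_{i,x_i}(t)$, using independent coins. Let $B_i$ be its set of claims, and let $B_{-i}=\bigcup_{l\ne i}B_l$. Given the cores, the pairs $(x_i,B_i)$ are independent, and each input claims a given slot with probability at most $1/m$. Define
$$M=\mathbb E\sum_i|(B_i\cap B_{-i})\setminus S_i|.$$

By (13), (14) and (16), the expected number of claims per slot is at least
$$\left(1-\tfrac1{300}-\tfrac2{15}-\tfrac1{10}-o(1)\right)\theta\ge(0.76-o(1))\,\theta.$$
A slot with $d$ claims contributes at least $(d-1)^+$ to the sum defining $M$. Apply Lemma 2 given the cores, and then Jensen's inequality. This gives
$$M/n\ge0.76^2\theta^2/e-o(1)\ge0.21\,\theta^2-o(1). \tag{18}$$

**Step 4: few contested claims can be missed.** First apply (17) with $F=Z_i$:
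$$\mathbb E\sum_i|B_i\setminus S_i|\le\eta_1\,\mathbb E\sum_i(|S_i|+|C_i|)\le2\eta_1n.$$
A slot in $S_i\cap B_{-i}$ lies in $B_l\setminus S_l$ for some $l\ne i$. As the sets $S_i$ are disjoint,
$$\mathbb E\sum_i|S_i\cap B_{-i}|\le2\eta_1n. \tag{19}$$
Given the cores and $x_i$, a slot lies in $B_{-i}$ with probability at most $\theta$. So (15) gives
$$\mathbb E\sum_i|C_i\cap B_{-i}|\le(2\theta^{3/2}+o(1))\,n. \tag{20}$$

Now let $F_i$ be the $\eta_2$-closure of $Z_i\cup B_{-i}^c$. We split the claims counted by $M$ according to whether they lie in $F_i$.

Since $B_i\cap Z_i=\emptyset$, those in $F_i$ lie among the at most $\rho n/\eta_2$ slots added by the closure. Given the cores and $B_{-i}$, each of these slots is in $B_i$ with probability at most $1/m$. Their total contribution to $M$ is at most $\theta\rho n/\eta_2$.

For the claims outside $F_i$, condition on $x$, the cores and $B_{-i}$, and apply (17). As $F_i^c\subseteq B_{-i}$, their contribution is at most $\eta_2\,\mathbb E\sum_i|(S_i\cup C_i)\cap B_{-i}|$. By (19) and (20),
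$$\frac Mn\le\frac{\theta\rho}{\eta_2}+\eta_2\bigl(2\eta_1+2\theta^{3/2}\bigr)+o(1)=0.166\,\theta^2+o(1).$$
This contradicts (18) for large $K$. Hence $s(\theta)\ge1/(1-\rho)\ge1+\rho$. ∎

This completes the proof of Theorem 1.

## VI. CONCLUSIONS

The stable set description of [2] holds for all block codes when the active inputs are fully loaded. With spare time at the inputs, mixing flows improves even the worst case. It brings the speedup for admissible traffic below $e/(e-1)$. For output loads at most $\theta$, it reduces the excess speedup from at least $\theta/2$ to $\Theta(\theta^{3/2})$, and no code improves on this order.

The numerical gain proved at full load is small, and the exact value of $s(1)$ within $[1.31,1.58]$ remains open. So does the best constant in the $\theta^{3/2}$ law. Theorem 2 separates the outputs, but it does not give a finite description of $\mathcal C$. Finally, our schemes need the rates in advance, and their frames are at least exponentially long in the switch size. It would be useful to know how much of the gain survives with short frames or online scheduling.
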